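# The Optimal Kernel Mode Estimator Loses a Factor Proportional to the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Biweight kernel minimizes the asymptotic mean squared error of the kernel mode estimator among non-negative radial kernels on $\mathbb R^d$. We ask how much can be gained by leaving that class, measuring the error in the worst case over densities with a bounded Taylor remainder at the mode. For a cubic remainder, changing the kernel gains nothing: the Biweight kernel is the unique optimum without any condition on symmetry or sign changes. A different estimator reduces the error by the factor $(\frac{4}{27\pi}+o(1))d$, and a matching lower bound shows that no estimator does better. For every higher even order we find the optimal kernel and show that the possible gain is again of order $d$.

## 1 Introduction

The mode of a probability density function (PDF) marks the place where observations are most concentrated. Its standard estimator, the kernel mode estimator (KME), maximizes a kernel density estimate (Parzen, 1962). The accuracy of the KME depends on the kernel, which raises the question of which kernel is best.

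Granovsky and Müller (1991) treated this question in one dimension. Yamasaki and Tanaka (2023) treated radial-basis kernels (RKs) on $\mathbb R^d$. They showed that the Biweight hierarchy $K^B_{d,q}$ minimizes the asymptotic mean squared error among RKs of even order $q$ that satisfy a minimum-sign-change condition. Its first member is $K^B_{d,2}(u)\propto(1-\|u\|^2)_+^2$. They also showed that their problem has no solution without the sign condition. This leaves open how far the error can be reduced by arbitrary kernels, or by arbitrary estimators.

We study both questions for the worst-case error over a class of PDFs. Minimax *rates* for the mode are well understood (Romano, 1988; Tsybakov, 1990; Arias-Castro et al., 2021; Bhattacharjee and Auddy, 2026), and the KME attains the optimal rate for smooth PDFs. We know of no comparison of its multivariate *constant* with the best possible one. For a real-valued linear functional over a convex class, affine estimators come within a factor $1.25$ of the minimax risk (Donoho and Liu, 1991), so one might expect little room for improvement. We show that for the mode this bound becomes $1.25d$, and that the factor $d$ cannot be removed.

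Several ingredients are borrowed.

- Classes defined by a Taylor remainder, and optimal weights that are thresholded polynomials, go back to Sacks and Ylvisaker (1978, 1981). See Fan et al. (1997) for univariate derivatives.
- Estimating a vector through many separately estimated linear forms is the idea of the polyhedral estimate (Juditsky and Nemirovski, 2020).
- Taking the center of the set of compatible values is standard in optimal recovery (Micchelli and Rivlin, 1977).

A similar dimension loss separates the geometric median from the Tukey median under contamination (Lai et al., 2016; Chen et al., 2018). Lam et al. (2020) give dimension-dependent minimax bounds for gradient estimation from chosen design points.

Section 2.1 gives the worst-case error of a KME, and Section 2.2 minimizes it over kernels. Section 2.3 constructs the new estimator and gives lower bounds for all estimators. Section 2.4 contains the main result, Theorem 5. Section 3 discusses the origin of the gap, and Section 4 concludes. The longer proofs are in the appendices.

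## 2 Optimal Kernel and Optimal Estimator

### 2.1 Basic Asymptotic Behaviors

Fix $d\ge1$ and an even $q\ge2$, and put
$$N=d+2q+2,\qquad \alpha=2q/N,\qquad \kappa=\alpha^\alpha(1-\alpha)^{1-\alpha}.$$
Let $\omega_d$ be the volume of the unit ball. For $U$ uniform on the unit sphere, let
$$m_p=\mathrm E|U_1|^p=\frac{\Gamma(\frac{p+1}2)\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d+p}2)}.$$

Fix positive constants $\bar f,\lambda,L$ and $M>\max(\bar f,\lambda)$. Fix $r>0$ so small that $Lr^{q-1}\le\lambda/4$, $2\lambda r^2<\bar f$ and $\bar f\omega_d(3r)^d<1$.

**Definition 1.** The class $\mathcal F$ consists of the PDFs $f$ on $\mathbb R^d$ for which there are a point $\theta$ and a polynomial $T$ of degree at most $q$, with coefficients in $[-M,M]$, such that:

- (F1) $|f(\theta+y)-T(y)|\le L\|y\|^{q+1}$ for $\|y\|\le r$.
- (F2) $T(0)\le\bar f$, $\nabla T(0)=0$, and $H:=\nabla\nabla^\top T(0)\preceq-\lambda I_d$.
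- (F3) $f(\theta+y)\le f(\theta)-\frac\lambda4\min(\|y\|,r)^2$ for all $y$.

Thus $\theta$ is the mode of $f$. For an estimator $\theta_n$ based on an i.i.d. sample $X_1,\dots,X_n$, define the risk and its normalization by
$$R(\theta_n)=\sup_{f\in\mathcal F}\mathrm E\min(\|\theta_n-\theta\|^2,1),\qquad \rho_n=\lambda^{-2}L^{2(1-\alpha)}(\bar f/n)^\alpha .$$
The lower bounds on $R$ below use only infinitely differentiable members of $\mathcal F$.

Call a function $W$ *regular* if, for some $c,C>0$,
$$\|W(u)\|\le Ce^{-c\|u\|},\qquad \|W(u)-W(u')\|\le Ce^{-c\|u\|}\|u-u'\|\quad\text{for }\|u-u'\|\le1.$$
Let $\mathcal K$ be the class of kernels $K$ such that $K$ and $\nabla K$ are regular, $\int K=1$, and all moments of degrees $1,\dots,q-1$ vanish. Nothing is assumed about symmetry, signs or the moments of degree $q$.

A bandwidth $h=h_n$ is *admissible* if $h\to0$ and $nh^{d+4}/\ln n\to\infty$. By a KME we mean any measurable choice of a stationary point of
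$$f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$
This covers the global maximizer as well as any local one. Define
$$B(K)=\max_{\|v\|=1}\int|v^\top\nabla K(u)|\,\|u\|^{q+1}du,\qquad V(K)=\int\|\nabla K(u)\|^2du .$$

**Theorem 1.** *For $K\in\mathcal K$ and admissible $h$, every KME satisfies*
$$R(\theta_n)\ge\frac{1+o(1)}{\lambda^2}\Big\{L^2h^{2q}B(K)^2+\frac{\bar fV(K)}{nh^{d+2}}\Big\}.\tag{1}$$
*Some choice of stationary point attains equality. For $q=2$ and $K=K^B_{d,2}$, the global maximizer does.*

By the weighted arithmetic–geometric mean inequality, the minimum over $h$ of the main term in (1) is
$$\kappa^{-1}B(K)^{2(1-\alpha)}V(K)^\alpha\rho_n.\tag{2}$$
It is attained at an admissible bandwidth proportional to $n^{-1/N}$.

### 2.2 Optimal Kernel in All Kernels

Let $C^{\rm ker}$ be the infimum of $\liminf_nR(\theta_n)/\rho_n$ over all kernels in $\mathcal K$, admissible bandwidths and KMEs. By (2), finding it amounts to the following problem, which is invariant under the dilations $K\mapsto t^{-d}K(\cdot/t)$.

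**Problem 1.** Minimize $B(K)^{2(d+2)}V(K)^{2q}$ over $K\in\mathcal K$.

For a scalar or vector polynomial $P$ of degree at most $q$, define
$$[P](u)=\big(\|P(u)\|-\|u\|^{q+1}\big)_+\frac{P(u)}{\|P(u)\|},\qquad J(P)=\int\|[P](u)\|^2du,$$
with $[P]=0$ where $P=0$. The function $[P]$ is Lipschitz and compactly supported, and $\|P-[P]\|\le\|u\|^{q+1}$. We use two finite-dimensional minimization problems, one radial and one directional:
$$J_R=\min\{J(P):P(u)=u\,p(\|u\|^2),\ \deg p<q/2,\ p(0)=1\},$$
$$J_D=\min\{J(P):P\text{ scalar and odd},\ \deg P<q,\ \partial_1P(0)=1\}.$$
Both minima are attained and positive (Lemma B.1). Let $P_R$ and $P_D$ be minimizers.

**Theorem 2.** *Up to dilation, Problem 1 has exactly one solution. It is the compactly supported RK $K^*$ with $-\nabla K^*=d\alpha[P_R]/J_R$, and*
$$C^{\rm ker}=\kappa\,d^2\,m_1^{2(1-\alpha)}J_R^{-\alpha}.\tag{3}$$
*For $q=2$, $K^*$ is the Biweight kernel. For $q\ge4$, it is not a dilate of $K^B_{d,q}$.*

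For $q=2$, the kernel singled out by Yamasaki and Tanaka (2023) is therefore optimal in the worst case even against signed, product, elliptic and higher-order kernels. For $q\ge4$, their kernel is strictly improved upon in this criterion.

### 2.3 Optimal Error in All Estimators

Let $\underline C$ and $\overline C$ be the lower and upper limits, as $n\to\infty$, of $\inf R(\theta_n)/\rho_n$, where the infimum runs over all estimators.

Our estimator uses a separate weight for each direction. Put $W=\alpha[P_D]/J_D$. For $q=2$ one may take $P_D=u_1$ (Lemma B.2), so that
$$W(u)\propto\operatorname{sign}(u_1)\,(|u_1|-\|u\|^3)_+ .$$
Let $\mathcal V$ be a $d^{-1/2}$-net of the unit sphere with at most $(3\sqrt d)^d$ points. For each $v\in\mathcal V$, choose an orthogonal matrix $O_v$ with first column $v$, and let $W_v(u)=W(O_v^\top u)$. Set
$$h=\Big(\frac{d^2\bar f}{J_DL^2n}\Big)^{1/N},\qquad S_v(x)=\frac1{nh^{d+1}}\sum_{i=1}^nW_v\Big(\frac{X_i-x}h\Big),\qquad \Psi(x)=\max_{v\in\mathcal V}|S_v(x)| .$$
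The statistic $S_v(x)$ estimates the slope of $f$ at $x$ in direction $v$. The estimator $\hat\theta_n$ is defined in three steps.

1. Let $D$ be the closed ball of radius $Ah$ around a global maximizer of the Biweight density estimate with bandwidth $h$. The constant $A$ is that of Lemma A.2.
2. Let $\mathcal C=\{x\in D:\Psi(x)\le\max(Lh^q,\min_D\Psi)\}$.
3. Let $\hat\theta_n$ be the center of the smallest ball containing $\mathcal C$.

**Theorem 3.** *For all $d$ and $q$,*
$$\overline C\le\limsup_n\frac{R(\hat\theta_n)}{\rho_n}\le\frac{2+24(3\sqrt d)^de^{-d^2/2}}{(1-\frac1{2d})^2}\;d^{2\alpha}J_D^{-\alpha}.$$

**Theorem 4.** *For all $d$ and $q$, $\underline C\ge0.8\,\kappa J_D^{-\alpha}$. For $q=2$, in addition,*
$$\underline C\ge2\Big(\frac d{d+1}\Big)^2(d+1)^{-6\alpha}J_D^{-\alpha}.$$

### 2.4 Comparison between Kernel Mode Estimators and All Estimators

Write $a\simeq b$ if $a/b=1+O(d^{-1}\ln d)$ as $d\to\infty$ with $q$ fixed. The limit in $n$ has already been taken in the constants being compared.

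**Theorem 5.**

*(i) For all $d$ and $q$, $C^{\rm ker}\le1.25\,d\,\underline C$.*

*(ii) For every even $q$,*
$$\frac{C^{\rm ker}}{\overline C}\ge\frac{q^q}{\pi(q+1)^{q+1}}\,d-O(\ln d).$$

*(iii) For $q=2$, the bound in (ii) is sharp:*
$$C^{\rm ker}\simeq\frac{d^3}{2\pi^3e^2},\qquad \underline C\simeq\overline C\simeq\frac{27d^2}{8\pi^2e^2},\qquad \frac{C^{\rm ker}}{\underline C}\simeq\frac{C^{\rm ker}}{\overline C}\simeq\frac{4d}{27\pi}.$$

*Proof.* Lemma B.2 shows that
$$m_{N/q}J_R\le J_D\le J_R/d,\tag{4}$$
with equality on the left for $q=2$. Since $m_1^2\le m_2=1/d$, equations (3) and (4) give $C^{\rm ker}\le\kappa dJ_D^{-\alpha}$. Theorem 4 now gives (i).

We have $\kappa\simeq1$ and $d^\alpha\simeq1$. Stirling's formula gives
$$m_1^2\simeq\frac2{\pi d},\qquad m_{N/q}=d^{O(1)}\Big(\frac{q^q}{(q+1)^{q+1}}\Big)^{d/(2q)} .$$
Hence $C^{\rm ker}\simeq\frac{2d}\pi J_R^{-\alpha}$ and $m_{N/q}^\alpha\simeq q^q/(q+1)^{q+1}$. The bound in Theorem 3 is $\simeq2J_D^{-\alpha}$, so (ii) follows from (4).

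For $q=2$, Theorems 3 and 4 give $\underline C\simeq\overline C\simeq2J_D^{-\alpha}\simeq\frac{27}2J_R^{-\alpha}$. Finally,
$$J_R=\int\|u\|^2(1-\|u\|^2)_+^2\,du=\frac{8d\,\omega_d}{(d+2)(d+4)(d+6)},$$
so $J_R^{-\alpha}\simeq(d/2\pi e)^2$. This proves (iii). ∎

For $q=2$ the risk decays like $n^{-4/(d+6)}$. To reach the same small worst-case error, the best KME therefore needs $d^{O(1)}(4d/27\pi)^{d/4}$ times as many observations as $\hat\theta_n$.

## 3 Additional Discussion

### 3.1 Origin of the Gap

A KME estimates the slope in direction $v$ by $v^\top\nabla f_n$, which is linear in $v$. On the unit sphere, the linear part of the bounded function $\operatorname{sign}(U_1)$ is $dm_1U_1$, and $dm_1\simeq\sqrt{2d/\pi}$. A remainder of this shape is thus mistaken for a slope of order $\sqrt d$ times its size. The weights $W_v$ are not linear in $v$, and they avoid this amplification.

For $q=2$, two constant losses remain. The weights $W_v$ use only part of each sphere, which costs the factor $27/4$ in (4). Passing from the diameter of $\mathcal C$ to its radius costs a factor $2$. Theorem 4 shows that no estimator avoids these losses, so the gain is $\frac{2d}{\pi}\cdot\frac4{27}\cdot\frac12$.

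### 3.2 The Gap at a Fixed Density

The worst PDF in Theorem 1 changes with $n$ and $K$. Against non-negative RKs, one PDF is enough.

**Proposition 1.** *Let $q=2$ and $\delta>0$. There is an $f\in\mathcal F$ with Lipschitz Hessian at which every KME with a non-negative RK in $\mathcal K$ and an admissible bandwidth satisfies*
$$\liminf_n\rho_n^{-1}\,\mathrm E\min(\|\theta_n-\theta\|^2,1)\ge(1-\delta)C^{\rm ker}.$$

*Proof.* Take the PDF $\varphi$ defined before Lemma A.3, with parameter $\varepsilon$, and put
$$f(x)=\varphi(x)+L\|x\|^3\chi(x_1/\|x\|)\,\zeta(\|x\|).$$
Here $\chi$ is smooth and odd with $|\chi|\le1$. The smooth cutoff $\zeta$ takes values in $[0,1]$, equals $1$ near $0$ and vanishes beyond $r$. Then $f\in\mathcal F$ with $\theta=0$, and its Hessian is Lipschitz.

Lemma A.1(a) and a radial integration by parts give
$$\mathrm E\,\partial_1f_n(0)=Lh^2\Big\{\mathrm E[U_1\chi(U_1)]\,(d+2)\int\|u\|^2K+o(1)\Big\}.$$
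By Theorem 2 of Yamasaki and Tanaka (2023), the Biweight kernel minimizes $(\int\|u\|^2K)^{2(d+2)}V(K)^4$ among non-negative RKs. For that kernel, $m_1(d+2)\int\|u\|^2K=B(K)$. The claim follows from (A.2) below on taking $\varepsilon$ small and $\mathrm E[U_1\chi(U_1)]$ close to $m_1$. ∎

Theorem 3 applies to this PDF, so the gain of order $d$ occurs there as well.

## 4 Conclusion

Over the class $\mathcal F$ with $q=2$, the Biweight kernel cannot be improved as a kernel. The estimator built from it can be improved by the factor $\frac{4d}{27\pi}+O(\ln d)$ and by no more. For $q\ge4$ we determined the optimal kernel and the order of the gain, but not its leading constant.

These results concern asymptotic constants and are not a practical recommendation. The leading term $4d/27\pi$ exceeds one only for $d\ge22$, and $\hat\theta_n$ uses the constants of the class and up to $(3\sqrt d)^d$ directions. Smoothness is imposed only at the mode, and we do not claim the same gap for Hölder balls. Adaptive and computationally efficient versions of $\hat\theta_n$ remain to be found.

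## Appendix A. Proof of Asymptotic Behaviors of Kernel Mode Estimation

In Appendices A and C, $d$ is fixed and $n\to\infty$. Constants may depend on $d$, $q$, the class and the weights, but not on $f\in\mathcal F$.

A regular scalar function $W$ is a *weight for the unit vector $v$* if $\int WQ=v^\top\nabla Q(0)$ for every polynomial $Q$ of degree at most $q$. Its statistic is
$$S(x)=\frac1{nh^{d+1}}\sum_iW\Big(\frac{X_i-x}h\Big).$$
For $K\in\mathcal K$, integration by parts shows that $W(u)=v^\top(\nabla K)(-u)$ is a weight for $v$. Its statistic is $v^\top\nabla f_n$.

**Lemma A.1.** *Let $W$ be a weight for $v$, let $h$ be admissible, and fix $A'>0$. Write $\varrho(y)=f(\theta+y)-T(y)$. The following hold uniformly over $\mathcal F$.*

*(a) The mean and variance of $S(\theta)$ are*
$$\mathrm ES(\theta)=\frac1h\int_{\|u\|\le r/h}W(u)\varrho(hu)\,du+o(h^q),\qquad \operatorname{Var}S(\theta)=\frac{f(\theta)\int W^2+o(1)}{nh^{d+2}}.$$

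*(b) There is a sequence $\epsilon_n\to0$ such that, with probability $1-O(n^{-3})$, we have $|S(\theta)|\le\epsilon_nh$ and*
$$|S(x)-S(\theta)-v^\top H(x-\theta)|\le\epsilon_n\|x-\theta\|+n^{-1}\quad\text{for all }\|x-\theta\|\le A'h.\tag{A.1}$$

*Proof.* Since $f$ and the coefficients of $T$ are bounded, $|\varrho(y)|\le C\|y\|^{q+1}$ on all of $\mathbb R^d$. The defining property of $W$ gives
$$\mathrm ES(x)=v^\top\nabla T(x-\theta)+\frac1h\int W\Big(u-\frac{x-\theta}h\Big)\varrho(hu)\,du .$$
At $x=\theta$ this yields the mean in (a), because $W$ decays exponentially. The variance follows from $|f(\theta+hu)-f(\theta)|\le Ch^2\|u\|^2$.

For $\|x-\theta\|\le A'h$, the first term in the display is $v^\top H(x-\theta)+O(h\|x-\theta\|)$. The second has Lipschitz constant $O(h^{q-1})$. So (A.1) holds for $\mathrm ES$.

The quotient $(S(x)-S(\theta))/\|x-\theta\|$ is an average of $n$ i.i.d. variables bounded by $Ch^{-d-2}$, with variance at most $Ch^{-d-4}$. The same is true of $S(\theta)/h$. Apply Bernstein's inequality to $S(\theta)/h$ and to the quotients at the points of an $n^{-3}$-net of the ball. With probability $1-O(n^{-3})$, all of them lie within $C\{\ln n/(nh^{d+4})\}^{1/2}=o(1)$ of their means. Since $S$ has Lipschitz constant $Ch^{-d-2}=o(n)$, (A.1) extends from the net to the ball. ∎

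**Lemma A.2.** *There is a constant $A$ such that, for admissible $h$ and with probability $1-O(n^{-3})$ uniformly over $\mathcal F$, every global maximizer of the Biweight density estimate lies within $Ah$ of $\theta$.*

*Proof.* Let $F(x)=\mathrm Ef_n(x)$. We have $F(\theta)\ge f(\theta)-C_0h^2$. For small $h$ and $\|x-\theta\|\ge Ah$, (F3) gives $F(x)\le f(\theta)-\frac\lambda4(A-1)^2h^2$. Choose $A>1$ with $\frac\lambda4(A-1)^2\ge C_0+1$.

Every maximizer lies within $h$ of some $X_i$. Condition on $X_i$, whose own contribution to $f_n$ is $O(1/(nh^d))$, and apply Bernstein's inequality on an $n^{-3}$-net of that ball. After a union bound over $i$, with the stated probability,
$$|f_n-F|\le C\{\ln n/(nh^d)\}^{1/2}=o(h^2)$$
on all these balls and at $\theta$. The claim follows. ∎

For small $\varepsilon>0$, our choice of $r$ allows a positive, radially decreasing $C^\infty$ PDF $\varphi$, with bounded derivatives, such that
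$$\varphi(x)=(1-\varepsilon)\bar f-\tfrac12(1+\varepsilon)\lambda\|x\|^2\quad\text{for }\|x\|\le2r.$$

**Lemma A.3.** *Let $P$ be a scalar polynomial of degree at most $q$. Let $g$ be a measurable, compactly supported function with $|g-P|\le\|u\|^{q+1}$. Then there is a $\tilde g\in C_c^\infty$ with $\|\tilde g-(1-\varepsilon)g\|_2\le\varepsilon$ and the following property. For small $h$ and all $|\vartheta|\le1$, the PDF proportional to*
$$\varphi+\vartheta Lh^{q+1}\tilde g(\cdot/h)$$
*belongs to $\mathcal F$. As $h\to0$ it satisfies, uniformly in $\vartheta$,*
$$f(\theta)\to(1-\varepsilon)\bar f,\qquad H\to-(1+\varepsilon)\lambda I_d,\qquad \theta=\frac{1-\varepsilon}{1+\varepsilon}\,\frac{Lh^q}\lambda\{\vartheta\nabla P(0)+o(1)\}.$$

*Proof.* Let $\psi$ be a mollification of $(1-\varepsilon)(g-P)\mathbf 1_{\|u\|>2\eta}$. Choose its scale so small that $\psi=0$ on $\|u\|\le\eta$ and $|\psi|\le(1-\frac\varepsilon2)\|u\|^{q+1}$. Let $\zeta\in C_c^\infty$ take values in $[0,1]$ and equal $1$ on a ball around $0$ containing the support of $g$. Put
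$$\tilde g=\zeta\cdot\{(1-\varepsilon)P+\psi\}.$$
The $L^2$ bound holds when $\eta$ and the scale are small. Outside the support of $g$ we have $|P|\le\|u\|^{q+1}$. Hence
$$\tilde g-(1-\varepsilon)P=\zeta\psi-(1-\zeta)(1-\varepsilon)P$$
is bounded by $(1-\frac\varepsilon2)\|u\|^{q+1}$ and vanishes for $\|u\|\le\eta$.

On $\|x\|\le2r$, consider the polynomial $T_h(x)=\varphi(x)+\vartheta(1-\varepsilon)Lh^{q+1}P(x/h)$. Its coefficients differ from those of $\varphi$ by $O(h)$, and $\nabla T_h(0)=\vartheta(1-\varepsilon)Lh^q\nabla P(0)$. It therefore has a critical point $\theta$ as stated.

The unnormalized density equals $T_h$ for $\|x\|\le\eta h$. Elsewhere in the ball it differs from $T_h$ by at most
$$(1-\tfrac\varepsilon2)L\|x\|^{q+1}\le(1-\tfrac\varepsilon4)L\|x-\theta\|^{q+1},$$
because $\theta=o(h)$. The normalizing constant is $1+O(h^{d+q+1})$. This gives (F1) and (F2), with $T$ the normalized version of $T_h(\theta+\cdot)$.

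For $\|y\|\le r$, (F3) follows from $T(y)\le T(0)-\frac\lambda2\|y\|^2$ and $Lr^{q-1}\le\lambda/4$. For $\|y\|>r$ the perturbation vanishes, and (F3) follows because $\varphi$ is radially decreasing. ∎

**Proof of Theorem 1.** Apply Lemma A.1(b) to each coordinate of $\nabla f_n$, with $A'=3A$, and work on the resulting event.

*Lower bound.* A stationary point $\theta_n$ within $h$ of $\theta$ satisfies
$$\|\nabla f_n(\theta)\|\le(\|H\|+o(1))\min(\|\theta_n-\theta\|,1)+C/n$$
by (A.1), where $\|H\|$ is the operator norm. A stationary point farther away satisfies this too, since $\|\nabla f_n(\theta)\|=o(h)$. As $\|\nabla f_n\|\le Cn$ always holds, the exceptional event contributes $O(1/n)$ to $\mathrm E\|\nabla f_n(\theta)\|^2$, which is negligible. Thus, uniformly over $\mathcal F$,
$$\mathrm E\min(\|\theta_n-\theta\|^2,1)\ge(1+o(1))\,\mathrm E\|\nabla f_n(\theta)\|^2/\|H\|^2.\tag{A.2}$$

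Let $v$ attain the maximum in $B(K)$, and let $W(u)=v^\top(\nabla K)(-u)$. Use Lemma A.3 with $P=0$, $\vartheta=1$ and
$$g(u)=\|u\|^{q+1}\operatorname{sign}(W(u))\,\mathbf 1_{\|u\|\le1/\varepsilon}.$$
By Lemma A.1(a), $v^\top\mathrm E\nabla f_n(\theta)=Lh^q(\int W\tilde g+o(1))$, and the total variance of $\nabla f_n(\theta)$ is $((1-\varepsilon)\bar fV(K)+o(1))/(nh^{d+2})$. Since $\int W\tilde g\to B(K)$ as $\varepsilon\to0$, (A.2) gives (1).

*Upper bound.* Let $\theta_n$ maximize $f_n$ on the ball of radius $2Ah$ around a global maximizer of the Biweight estimate. On the event of Lemma A.2 this ball contains $\theta$, so $(\theta_n-\theta)^\top\nabla f_n(\theta_n)\ge0$. By (A.1) and (F2),
$$(\lambda-o(1))\|\theta_n-\theta\|\le\|\nabla f_n(\theta)\|+C/n.$$
The right side is $o(h)$, so $\theta_n$ is interior to the ball and hence stationary. Whenever $\theta_n$ is not stationary, replace it by a global maximizer of $f_n$. This changes the risk by $O(n^{-3})$.

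Lemma A.1(a) and (F1) bound $\mathrm E\|\nabla f_n(\theta)\|^2$ by $1+o(1)$ times the expression in braces in (1). For the Biweight kernel, the global maximizer is a valid choice of $\theta_n$. ∎

## Appendix B. Theory of the Optimal Kernel

Let $\mathcal P_R$ and $\mathcal P_D$ be the linear spaces of polynomials in the definitions of $J_R$ and $J_D$, without the normalization. Let $\ell(P)$ denote $p(0)$ on the first and $\partial_1P(0)$ on the second. Both spaces are invariant under $P\mapsto P_t:=t^{q+1}P(\cdot/t)$ for $t>0$, and
$$J(P_t)=t^NJ(P),\qquad \ell(P_t)=t^q\ell(P).\tag{B.1}$$

**Lemma B.1.** *In either space, the minimum $J_*$ of $J$ on $\{\ell=1\}$ is attained and positive. If $P$ is a minimizer, then $W=\alpha[P]/J_*$ satisfies*
$$\int W^\top Q=\ell(Q)\ \text{ for all $Q$ in the space},\qquad \int\|W\|^2=\frac{\alpha^2}{J_*},\qquad \int\|W\|\,\|u\|^{q+1}=1-\alpha .$$

*Proof.* The functional $J$ is convex and continuously differentiable, with derivative $Q\mapsto2\int[P]^\top Q$. It vanishes only at $P=0$, because a nonzero polynomial of degree at most $q$ is not $O(\|u\|^{q+1})$ at the origin. Hence $J$ is coercive, and its minimum on $\{\ell=1\}$ is attained and positive.

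At a minimizer, $\int[P]^\top Q=c\,\ell(Q)$ for a Lagrange multiplier $c$. Differentiating (B.1) at $t=1$ gives $NJ_*=2qc$, that is, $c=J_*/\alpha$. This proves the first identity, and the second is immediate. The third follows from the first with $Q=P$, since $[P]^\top P=\|[P]\|^2+\|[P]\|\,\|u\|^{q+1}$. ∎

In the directional case $W$ is odd, so it also annihilates even polynomials. Therefore each $W_v$ in Section 2.3 is a weight for $v$.

**Proof of Theorem 2.** The field $[P_R]$ is radial, Lipschitz and compactly supported, so $K^*$ is well defined. Apply Lemma B.1 to $Q=u\|u\|^{2j}$, whose divergence is $(d+2j)\|u\|^{2j}$. Integration by parts gives $\int K^*=1$ and $\int\|u\|^{2j}K^*=0$ for $1\le j<q/2$. By radial symmetry, $K^*\in\mathcal K$.

Let $K\in\mathcal K$ and $k=-\nabla K$. Dilate $K$ so that $V(K)=d^2\alpha^2/J_R=V(K^*)$. The moment conditions and the Cauchy–Schwarz inequality give
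$$d=\int K\operatorname{div}P_R=\int k^\top[P_R]+\int k^\top(P_R-[P_R])\le d\alpha+\int\|k\|\,\|u\|^{q+1}.$$
Replacing the maximum over $v$ in $B(K)$ by the average over the sphere, we obtain
$$B(K)\ge m_1\int\|k\|\,\|u\|^{q+1}\ge m_1d(1-\alpha).$$
Both inequalities are equalities for $K^*$, by radial symmetry and Lemma B.1. Conversely, equality forces equality in the Cauchy–Schwarz step, and hence $K=K^*$. Substituting the values of $B$ and $V$ in (2) gives (3).

For $q=2$ we have $[P_R]=u(1-\|u\|^2)_+$, so $K^*=K^B_{d,2}$. For $q\ge4$, $K^*$ has zero second moment and so is not radially monotone. Between two radii where its derivative has opposite signs, $p$ has a zero, and $K^*$ is constant on a shell around that radius. This is impossible for $K^B_{d,q}$, which is a nonconstant polynomial on its supporting ball. ∎

**Lemma B.2.** *Inequality (4) holds. For $q=2$, $J_D=J(u_1)=m_{N/2}J_R$.*

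*Proof.* Let $P\in\mathcal P_D$ with $\ell(P)=1$. For a unit vector $U$, write $P(sU)=s\,p_U(s^2)$, so that $p_U(0)=U^\top\nabla P(0)$. Put $P^U(u)=u\,p_U(\|u\|^2)\in\mathcal P_R$. Polar coordinates and (B.1) give
$$J(P)=\mathrm E\,J(P^U)\ge\mathrm E|U^\top\nabla P(0)|^{N/q}J_R\ge m_{N/q}J_R .$$
For $q=2$ and $P=u_1$, both inequalities are equalities.

For the upper bound, let $P$ be the first coordinate of $P_R$. Since $(sa-b)_+\le s(a-b)_+$ for $0\le s\le1$ and $a,b\ge0$, we get $J(P)\le\mathrm E[U_1^2]J_R=J_R/d$. ∎

## Appendix C. Proofs of the Bounds for All Estimators

**Proof of Theorem 3.** Put $\tau=Lh^q$, $Z=\Psi(\theta)$, $Y=\max(\tau,Z)$ and $\beta=1-\frac1{2d}$. The net satisfies $\max_{v\in\mathcal V}|v^\top y|\ge\beta\|y\|$ for all $y$.

*Step 1: the error in terms of $Z$.* Work on the event of Lemma A.2 and on the events of Lemma A.1(b) for all $W_v$, with $A'=2A$. Then $\theta\in D$, so $\Psi\le Y$ on $\mathcal C\cup\{\theta\}$. For $x$ in this set, (A.1) gives
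$$\beta\lambda\|x-\theta\|\le2Y+\epsilon_n\|x-\theta\|+n^{-1},$$
and hence $\|x-\theta\|\le CY$. Applying (A.1) at two points $x,x'$ of the set and subtracting gives
$$\beta\lambda\|x-x'\|\le\max_{v\in\mathcal V}|v^\top H(x-x')|\le(2+o(1))Y.$$
This bounds the diameter $\delta$ of $\mathcal C\cup\{\theta\}$.

Jung's theorem (Jung, 1901) states that a subset of $\mathbb R^d$ of diameter $\delta$ lies in a ball of radius $\delta\sqrt{d/(2d+2)}$. If $Z\le\tau$, then $\theta\in\mathcal C$, and so $\|\hat\theta_n-\theta\|\le\delta/\sqrt2$. In every case $\hat\theta_n$ lies in the convex hull of $\mathcal C$, so $\|\hat\theta_n-\theta\|\le\delta$. Therefore
$$\mathrm E\min(\|\hat\theta_n-\theta\|^2,1)\le\frac{1+o(1)}{\beta^2\lambda^2}\big\{2\tau^2+4\,\mathrm E[Z^2\mathbf 1_{Z>\tau}]\big\}+O(n^{-3}).\tag{C.1}$$

*Step 2: the tail of $Z$.* By Lemmas A.1(a) and B.1 and the choice of $h$,
$$|\mathrm ES_v(\theta)|\le(1-\alpha+o(1))\tau,\qquad \operatorname{Var}S_v(\theta)\le(1+o(1))(\alpha\tau/d)^2 .$$
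The summands of $S_v(\theta)$ are bounded by $C/(nh^{d+1})=o(\tau)$. For $z\ge1$ we have $z-(1-\alpha)\ge\alpha z$, so Bernstein's inequality yields
$$\Pr(Z>z\tau)\le2|\mathcal V|\exp\Big\{-\frac{(dz-o(1))^2}{2+o(1)z}\Big\},$$
with the $o(1)$ terms uniform in $f$ and $z$. By dominated convergence,
$$\limsup_n\sup_{f}\frac{\mathrm E[Z^2\mathbf 1_{Z>\tau}]}{\tau^2}\le2|\mathcal V|\Big\{e^{-d^2/2}+\int_1^\infty2ze^{-d^2z^2/2}dz\Big\}\le6|\mathcal V|e^{-d^2/2}.$$
Insert this in (C.1), and note that $\tau^2/\lambda^2=(d^2/J_D)^\alpha\rho_n$. ∎

**Proof of Theorem 4.** Take $h=(\bar f/(L^2n))^{1/N}$, so that $nL^2h^N=\bar f$ and $\rho_n=(Lh^q/\lambda)^2$.

*Proof for general $q$.* We use a one-parameter subfamily, following Donoho and Liu (1991). Apply Lemma A.3 with $P=(P_D)_t$ and $g=[P]$, so that $\|g\|_2^2=t^NJ_D$. The first coordinate of the mode is
$$\frac{1-\varepsilon}{1+\varepsilon}\,\rho_n^{1/2}\,t^q(\vartheta+o(1)).$$

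The relative perturbation $Lh^{q+1}\tilde g(\cdot/h)/\varphi$ tends to zero uniformly, and $n$ times its variance under $\varphi$ tends to $s=\|\tilde g\|_2^2/(1-\varepsilon)$. A second-order expansion of the log-likelihood shows that the experiments converge to the observation of one $\mathcal N(\vartheta,1/s)$ variable with $|\vartheta|\le1$.

By the asymptotic minimax theorem (Le Cam, 1986), the lower limit of the minimax risks for $\vartheta$ is at least the minimax risk in this limit experiment. Under squared error, that risk is at least $0.8/(1+s)$ (Donoho et al., 1990). Estimators of $\vartheta$ may be clipped to $[-1,1]$, so the truncation in $R$ has no effect. Letting $\varepsilon\to0$ gives
$$\underline C\ge\frac{0.8\,t^{2q}}{1+t^NJ_D}.$$
The choice $t^NJ_D=\alpha/(1-\alpha)$ proves the first claim.

*Proof for $q=2$.* We construct $d+1$ nearly indistinguishable PDFs whose modes are close to the vertices of a regular simplex. Choose $t$ with $t^NJ_D=(d+1)^{-6}$. Let $a_0,\dots,a_d$ be the vertices of a regular simplex centered at $0$ with edge length $2t^2$, so that $\|a_j\|^2=2t^4d/(d+1)$.

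For each $u$, consider the intervals
$$I_j(u)=\big[a_j^\top u-\|u\|^3,\ a_j^\top u+\|u\|^3\big].$$
Let $b(u)$ be their largest left endpoint and $c(u)$ their smallest right endpoint. Let $g_j(u)$ be the point of $I_j(u)$ nearest to the median of $0$, $b(u)$ and $c(u)$. Then $|g_j-a_j^\top u|\le\|u\|^3$. Also $g_j$ has compact support, because all the intervals contain $0$ when $\|u\|$ is large.

If $b\le c$, the median lies in every interval, so all the $g_j$ coincide. If $b>c$, all the $g_j$ lie in $[c,b]$. Thus
$$|g_j-g_0|\le(b-c)_+=\max_{i<k}\big(|(a_i-a_k)^\top u|-2\|u\|^3\big)_+ .$$
By Lemma B.2 and (B.1), each function in the maximum has squared $L^2$ norm $4t^NJ_D$. Consequently
$$\|g_j-g_0\|_2^2\le2d(d+1)t^NJ_D\le2(d+1)^{-4}.\tag{C.2}$$

Apply Lemma A.3 to each pair $(a_j^\top u,g_j)$ with $\vartheta=1$. This gives PDFs $f^{(j)}\in\mathcal F$ with modes
$$\theta^{(j)}=\frac{1-\varepsilon}{1+\varepsilon}\,\rho_n^{1/2}(a_j+o(1)).$$
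Their normalizing constants are $1+O(h^{d+3})$, and $nh^{2d+6}\to0$. Hence
$$n\int\frac{(f^{(j)}-f^{(0)})^2}{f^{(0)}}\to\frac{\|\tilde g_j-\tilde g_0\|_2^2}{1-\varepsilon}.$$
Let $p_j$ be the joint density of the sample under $f^{(j)}$. The left side bounds the Kullback–Leibler divergence of $p_j$ from $p_0$. By Pinsker's inequality and (C.2), the total variation distance between them is at most $(d+1)^{-2}$ in the limit $n\to\infty$ followed by $\varepsilon\to0$. In the same limit,
$$\int\min_jp_j\ge1-\sum_{j=1}^d\int(p_0-p_j)_+\ge\frac d{d+1}.$$

Projecting an estimator onto the convex hull of the modes does not increase its loss at any $f^{(j)}$, and it makes the truncation inactive for large $n$. With $\bar\theta$ the average of the modes, every estimator therefore satisfies
$$R(\theta_n)\ge\frac1{d+1}\sum_{j=0}^d\|\theta^{(j)}-\bar\theta\|^2\int\min_ip_i .$$
Dividing by $\rho_n$ and passing to the limit gives $\underline C\ge2t^4(d/(d+1))^2$. Since $t^4=(d+1)^{-6\alpha}J_D^{-\alpha}$, this is the second claim. ∎
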